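# Chain-of-Thought with Many Valid Proofs: Tight Limits on Length-Independent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Mehalel and Moran proved that next-token generators of VC dimension $d$ can be learned from chains of thought with a sample size independent of the generation length $T$. From final answers alone, order $dT$ examples may be needed. Their theorem assumes that one generator writes every chain. We determine how much of it survives when the chains come from $k$ generators in the class that agree on all final answers.

If each chain has a random author, the worst-case sample complexity at constant accuracy is
$$\Theta\Big(\min_{0\le r\le d}\big\{(d-r)\,T+r\,k^{1-1/r}\big\}\Big),$$
with universal constants, where the term $r=0$ is $dT$. The best length-independent bound is therefore $\Theta(d\,k^{1-1/d})$, and for $d\ge2$ and $k\ge T^2$ the chains save only a constant factor. The exponent reflects a sharp threshold: $d$ chains per author allow length-independent learning, while $d-1$ chains per author can reveal nothing beyond their final answers. If the author depends on the prompt, the sample complexity is $\Theta(d\min\{T,k\log 2T\})$ for every $k\ge2$, so two authors already destroy length independence. All lower bounds are unconditional and hold for one explicit class for each $d$.

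## 1 Introduction

A student prepares for an exam from a stack of worked solutions. If one teacher wrote them all, the same method shows through on every page, and a few pages may be enough to pick it up. Now suppose that many teachers contributed. Each has a simple method and each is always right, but no two reason alike. The stack still contains complete and correct derivations, so one would expect it to be worth much more than an answer key. We show that it can be worth exactly as much as the answer key, and we find how many pages must share an author before this changes.

We work in the autoregressive PAC model of Joshi et al. [JVB+25]. In this model, Hanneke, Mehalel and Moran [HMM26] showed that chain-of-thought supervision removes all dependence on the length of the reasoning. They also proposed moving beyond unique outputs, noting that a theorem may have many valid proofs. We study a particularly mild step in that direction. The final answer stays unique and the loss is unchanged. Only the proof varies, as in the multiple-thinker models of Joshi, Magen, Srebro, Tsilivis and Vardi [JMS+26].

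### 1.1 The autoregressive model with several experts

Let $\Sigma=\{0,1\}$. A *next-token generator* is a map $f:\Sigma^\star\to\Sigma$. On a prompt $x$ it produces the tokens $y_i=f(x\,y_1\cdots y_{i-1})$ for $i=1,\dots,T$. Its *chain of thought* is $f^{\mathsf{CoT},T}(x)=y_1\cdots y_T$, and its *answer* is $f^{\mathsf{e2e},T}(x)=y_T$.

Fix a class $\mathcal F$ of generators and an unknown distribution $\mathcal D$ on prompts. A *panel* consists of unknown *experts* $f_1,\dots,f_k\in\mathcal F$ whose answers coincide on the support of $\mathcal D$. Denote the common answer by $h_\star(x)$. The learner receives examples
$$\big(x_i,\ f_{j_i}^{\mathsf{CoT},T}(x_i)\big),\qquad x_i\sim\mathcal D\ \text{ independently}.$$
It must output a predictor $h$ with small error $\Pr_{x\sim\mathcal D}[h(x)\ne h_\star(x)]$. The sample is *signed* if the authors $j_i$ are also revealed. The case $k=1$ is the chain-of-thought regime of [HMM26].

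**Organization.** Section 2 states the results, Section 3 explains the ideas, and Section 4 discusses related work. Section 5 collects tools. Sections 6 and 7 prove the lower and upper bounds for authors chosen independently of the prompt. Section 8 treats authors that depend on the prompt.

## 2 Main Results

**Summary of our results.** Let $d=\mathrm{VC}(\mathcal F)\ge1$, and fix the accuracy and confidence. Learning from answers alone takes $\Theta(dT)$ examples in the worst case [JVB+25]. With the chains of one expert, [JVB+25] obtained $O(d\log T)$. The dependence on $T$ was removed in [HMM26], and Li [Li26] obtained the optimal $\Theta(d)$; see also [ALM26].

For $k$ random signed authors, one can keep the examples of a single expert, as observed in [JMS+26], or ignore the chains. Together with the results above, this places the sample complexity between $\Omega(d)$ and $O(d\min\{k,T\})$. We close this gap, and we also settle the prompt-dependent case.

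| Supervision | Worst-case sample complexity |
|---|---|
| Chains of one expert | $\Theta(d)$ [Li26] |
| Chains of $k$ experts, assigned at random | $\Theta\big(\min_r\{(d-r)T+rk^{1-1/r}\}\big)$ (Theorem 2.1) |
| Chains of $k\ge2$ experts, assigned by prompt | $\Theta(d\min\{T,k\log 2T\})$ (Theorem 2.3) |
| Answers only | $\Theta(dT)$ [JVB+25] |

**Roadmap for this section.** After the definitions in Section 2.1, Sections 2.2 and 2.3 treat the two kinds of assignment. Section 2.4 lists what remains open.

### 2.1 Questions and definitions

Under *random assignment*, the authors $j_i$ are drawn independently from an unknown distribution $w$ on $[k]$, independently of the prompts. Under *prompt-dependent assignment*, $j_i$ is an unknown function of $x_i$.

Let $m^{\mathrm{rand}}_{\mathcal F,T,k}(\epsilon,\delta)$ and $m^{\mathrm{dep}}_{\mathcal F,T,k}(\epsilon,\delta)$ be the least sample sizes with which some learner achieves error at most $\epsilon$, with probability at least $1-\delta$, on every instance. Learners may be randomized, improper and computationally unbounded, and they know $\mathcal F$, $T$ and $k$. We ask:

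*How do these quantities scale with $d$, $k$ and $T$? How many chains must share an author for the dependence on $T$ to disappear?*

All our upper bounds for these quantities use unsigned samples, and all our lower bounds hold for signed samples. Throughout, $\epsilon,\delta\in(0,1)$, the symbols $c,C$ denote positive universal constants, and $\log$ is to base $2$. The lower bounds use a class $\mathcal G_d$ of VC dimension $d$, defined in Section 6.1, which does not depend on $k$, $T$ or $\epsilon$.

### 2.2 Randomly assigned experts

Put $N_0=0$ and $N_r=r\,k^{1-1/r}$ for $r\ge1$, and define
$$\Phi=\Phi(d,k,T)=\min_{r\in\{0,\dots,d\}}\big\{(d-r)T+N_r\big\}.$$

> **Theorem 2.1 (Random assignment).** Let $d,k,T\ge1$.
>
> 1. For $\epsilon\le1/8$, even with uniform $w$,
> $$m^{\mathrm{rand}}_{\mathcal G_d,T,k}(\epsilon,1/4)\ \ge\ \frac{c\,\Phi}{\epsilon}.$$
> 2. Every class $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ satisfies
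> $$m^{\mathrm{rand}}_{\mathcal F,T,k}(\epsilon,\delta)\ \le\ \frac C\epsilon\Big(\Phi\log\frac2\delta+d\log\frac1\epsilon\Big).$$

About $N_r$ examples are needed before one of $k$ equally likely authors appears $r$ times. The formula says that each of those $r$ chains removes one of the $d$ units in the end-to-end cost $dT$. Some special cases are as follows.

- As $T\to\infty$, $\Phi$ stabilizes at $d\,k^{1-1/d}$, so the VC dimension appears in the exponent.
- For $d=1$ we have $\Phi=1$, however many experts there are.
- For $d=2$ we have $\Phi=\Theta(\min\{T,\sqrt k\})$.
- For $d\ge\log k$ we have $\Phi=\Theta(d\min\{T,k\})$.
- For $d\ge2$ and $k\ge T^2$ we have $\Phi\ge dT/2$, which is the end-to-end rate.

The next theorem isolates the source of the exponent. In the *$r$-batch model*, an infinite panel $f_1,f_2,\dots$ is fixed in advance. The sample is divided into consecutive batches of $r$ examples, and $f_j$ writes the $j$th batch.

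> **Theorem 2.2 (A threshold at $d$ chains per expert).**
>
> 1. Let $r<d$, $\epsilon\le 1/8$ and $T-1\ge4d^2\lceil\log(dT)\rceil$. Learning $\mathcal G_d$ in the $r$-batch model with $\delta=1/4$ requires more than $(d-r)T/(256\epsilon)$ examples.
> 2. In the $d$-batch model, every class of VC dimension at most $d$ is learnable from $d\,(C/\epsilon)^{d+1}\log(2/\delta)$ examples, for every $T$.
> 3. The exponential dependence in part 2 is necessary. For $\epsilon\le1/8$, $\delta=1/4$ and all sufficiently large $T$, the class $\mathcal G_d$ requires more than $(8\epsilon)^{-d}/8$ batches.

In the instances proving part 1, the chains of a batch can be simulated exactly from its prompts and answers.

### 2.3 Prompt-dependent experts

> **Theorem 2.3 (Prompt-dependent assignment).** Let $d,T\ge1$ and $k\ge2$. For $\epsilon\le1/8$,
> $$m^{\mathrm{dep}}_{\mathcal G_d,T,k}(\epsilon,1/4)\ \ge\ \frac{c\,d}{\epsilon}\min\{T,\ k\log 2T\}.$$
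> Every class $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ satisfies
> $$m^{\mathrm{dep}}_{\mathcal F,T,k}(\epsilon,\delta)\ \le\ \frac{C\,d}{\epsilon}\min\Big\{T,\ k\log\frac{2T}\epsilon\Big\}\log\frac2\delta .$$

For $k=2$ the hard assignment is a natural one: one expert proves the true statements and the other refutes the false ones. This division of labor alone forces every learner to pay the factor $\log T$ that [HMM26] removed.

### 2.4 Open questions and additional results

The class $\mathcal G_d$ has a stable sample compression scheme of size $d$ (Lemma 6.1). This is the assumption under which [HMM26] obtain their optimal single-expert bound, so it gives no protection against several experts.

Our bounds match in $d$, $k$ and $T$. For constant $\delta$, Theorem 2.1 is also tight in $\epsilon$ when $\Phi\ge d\log(1/\epsilon)$, and Theorem 2.3 is tight when $\epsilon\ge1/T$. We do not know whether the $\log(1/\epsilon)$ terms are needed otherwise, and we have not optimized the dependence on $\delta$. Our learners are inefficient. It would also be interesting to find the dependence on $k$ for specific classes, such as linear autoregressors.

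## 3 Technical Overview

### 3.1 Proof overview of Theorems 2.1 and 2.2: Lower bounds

Consider first $d=2$. An expert holds two strings $s_1,s_2\in\{0,1\}^n$ and can copy out a prefix of either. As in the prefix class of [HMM26], each string costs one unit of VC dimension. On prompt $i\in[n]$, the expert writes the first $i$ bits of $s_1$, then the first $n+1-i$ bits of $s_2$, and then the answer $s_1[i]\oplus s_2[n+1-i]$.

Fix the answer vector $\theta$ and draw a uniformly random expert with these answers. Its chain on prompt $i$ shows $s_1[l]$ for $l\le i$ and $s_1[l]\oplus\theta_l$ for $l\ge i$. It therefore discloses $\theta_i$ and nothing else about $\theta$. The chains become useful only when an author repeats, which takes about $\sqrt k$ examples.

For general $d$ we need any $d-1$ chains to be uninformative. Following Shamir's secret sharing [Sha79], we give each expert a polynomial of degree less than $d$, and each prompt asks for one evaluation. The difficulty is that each evaluation must carry order $T$ bits while the VC dimension stays at $d$. We achieve this by taking coefficients in the power series ring $\mathbb F_2[[t]]$ and writing each evaluation from its lowest digit upward. The answer is a suitably chosen parity of these digits.

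### 3.2 Proof overview of Theorems 2.1 and 2.2: Upper bounds

A sample of the claimed size may contain no more than $d$ chains by any one author. The usual guarantee for $d$ chains is only error $d/(d+1)$.

We extend these chains by *self-training*: predict the chain of another prompt, treat the prediction as true, and repeat. With a one-inclusion predictor and $n$ prompts in random order, every prediction is right with probability at least $1/\binom nd$. This probability is small, but it does not involve $T$. Repeated attempts give a list containing an accurate predictor. The final answers, on which all experts agree, then select from the list at a cost logarithmic in its length. If only $r<d$ chains share an author, we guess the other $d-r$, which costs $(d-r)T$ bits.

### 3.3 Proof overview of Theorem 2.3

An expert can establish that a bit of a hidden $(\log T)$-bit string equals $b$ by ruling out, one at a time, all strings with the opposite bit. If the bit is indeed $b$, every check is negative and the chain reveals nothing more. We use one expert for each value of $b$, and assign each prompt to the expert whose checks are all negative.

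## 4 Additional Related Work

The closest work is [JMS+26], which introduced both assignment models (the random one with uniform weights). Its main negative results are computational and rest on cryptographic assumptions. To our knowledge, the statistical sample complexity of these models had not been determined. Stochastic generators are studied in [DMM26]. Our assumption concerns the individual deterministic experts, and places no direct bound on the complexity of their mixtures.

Lemma 5.4 is due to Li [Li26]. We include a short proof for binary tokens, modeled on the induction of Haussler, Littlestone and Warmuth [HLW94]. Li also shows that a $\log T$ factor can be necessary for consistent learners with one expert. Theorem 2.3 applies to all learners, and its elimination gadget is related to the first Cantor class [DS14] and to multi-instance lower bounds [ST12].

The argument for Lemma 6.1 is a form of the known bound on the breadth of convex sets over valued fields [CM23]. Selecting self-generated reasoning by its final answers is a familiar practice [ZWMG22]. Learning from very few examples per source has also been studied in metalearning [ABB+23].

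## 5 Preliminaries

### 5.1 Standard tools

By [JVB+25], $\mathrm{VC}(\mathcal F^{\mathsf{e2e},T})=O(dT)$. Together with [Han16], this shows that in all our models the final answers alone suffice for learning from
$$O\big((dT+\log(1/\delta))/\epsilon\big)\tag{1}$$
examples.

**Lemma 5.1 (Validation).** Suppose that a finite list $H$ contains a predictor of error at most $\epsilon/4$. Minimizing the empirical error over $H$ on $O(\log(2|H|/\delta)/\epsilon)$ fresh examples returns a predictor of error at most $\epsilon$, with probability at least $1-\delta/2$.

*Proof.* By multiplicative Chernoff bounds and a union bound, the good predictor has empirical error below $\epsilon/2$, while every predictor of error above $\epsilon$ has empirical error above $\epsilon/2$. ∎

**Lemma 5.2 (Hidden answers).** Let $X$ be a finite set of nonempty strings and let $\epsilon\le1/8$. Let $\mathcal D_X$ give mass $8\epsilon/|X|$ to each $x\in X$, and the remaining mass to the empty string. Consider a random learning instance with prompt distribution $\mathcal D_X$ and correct answers $\theta\in\{0,1\}^X$.

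Suppose that for each $x\in X$ there is an event of probability at least $3/4$, conditioned on which $\theta_x$ is uniform and independent of the sample. Then for every learner there is an instance on which its error exceeds $\epsilon$ with probability greater than $1/4$.

*Proof.* Let $Z$ be the fraction of $X$ that the learner misclassifies. Then $\mathbb EZ\ge3/8$ and $Z\le1$, so $\Pr[Z>1/8]\ge2/7$. The error is at least $8\epsilon Z$. Now average over instances. ∎

The next statement follows from the negative association of balls and bins [DR98].

**Lemma 5.3.** Let $j_1,\dots,j_m\in[k]$ be independent, and put $I_j=\{i:j_i=j\}$. If each $\mathcal B_j$ is a family of subsets of $[m]$ closed under taking subsets, then
$$\Pr[I_j\in\mathcal B_j\text{ for all }j]\le\prod_j\Pr[I_j\in\mathcal B_j].$$

### 5.2 One-inclusion prediction of chains

For a multiset $Z$ of prompts, let $Z^f$ denote $Z$ labeled by $f^{\mathsf{CoT},T}$.

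**Lemma 5.4 ([Li26]).** Let $\mathrm{VC}(\mathcal F)\le d$. There is a map $A$ from finite multisets of examples to functions $\Sigma^\star\to\Sigma^T$ with the following property. For every $f\in\mathcal F$ and every finite multiset $Z$, at most $d$ elements $z\in Z$ satisfy
$$A\big((Z-z)^f\big)(z)\ne f^{\mathsf{CoT},T}(z).$$
Consequently, by exchangeability, $A$ has expected error at most $d/(n+1)$ when trained on $n$ independent examples of one expert.

*Proof.* Let $X$ be finite and let $W\subseteq\prod_{x\in X}\{0,1\}^{T_x}$ be nonempty. An *$x$-line* of $W$ is a maximal set of its vectors that agree outside coordinate $x$. Let $\Lambda_x(W)$ count the $x$-lines, and put
$$\xi_x(W)=|W|-\Lambda_x(W),\qquad \xi(W)=\sum_x\xi_x(W).$$
Say that $W$ *splits* $I\subseteq X$ if there are strings $(u_x)_{x\in I}$ such that, for every $\sigma\in\{0,1\}^I$, some $v\in W$ has $u_x\sigma_x$ as a prefix of $v_x$ for all $x\in I$. Let $\dim W$ be the largest size of a split set.

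We claim that $\xi(W)\le|W|\dim W$, by induction on $\sum_xT_x$. If this sum is zero, both sides vanish. Otherwise pick $x$ with $T_x\ge1$, and obtain $W'$ by deleting the last bit of coordinate $x$. Let $W''\subseteq W'$ consist of the vectors with two preimages, so that $|W|=|W'|+|W''|$. Partition $W''$ into nonempty parts $W''_u$ according to the value $u$ of coordinate $x$.

Clearly $\dim W'\le\dim W$. If $W''_u$ splits $I$, then $x\notin I$ and $W$ splits $I\cup\{x\}$. Hence $\dim W''_u\le\dim W-1$.

We have $\Lambda_x(W)=\Lambda_x(W')$. For $z\ne x$, every $z$-line of $W'$ lifts to at least one $z$-line of $W$, and to two if it meets $W''$. Thus $\Lambda_z(W)\ge\Lambda_z(W')+\sum_u\Lambda_z(W''_u)$. Summing over coordinates,
$$\xi(W)\le\xi(W')+|W''|+\sum_u\xi(W''_u)\le(|W'|+|W''|)\dim W,$$
which proves the claim.

Now let $X$ be a finite set of prompts, and let $V$ be the set of chain vectors of $\mathcal F$ on $X$. If $V$ splits $I$, then $\mathcal F$ shatters the strings $(xu_x)_{x\in I}$, so $\dim V\le d$. By the claim, each $W\subseteq V$ meets at least $(|X|-d)|W|$ lines of $V$, where lines in different directions are counted separately. By Hall's theorem, we can give every $v\in V$ at least $|X|-d$ of the lines through it, with no line given twice. Fix such an allocation for every $X$.

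Define $A$ at a test prompt $z$ as follows. If $z$ occurs in the sample, return its chain (the lexicographically first, if there are several). Otherwise let $X$ consist of $z$ and the sample prompts. If the sample specifies a $z$-line that was given to some $v$, return $v_z$. In all other cases return $0^T$. A mistake can occur only on a line that was not given to the true vector, and at most $d$ such lines pass through it. ∎

## 6 Lower Bounds for Randomly Assigned Experts

### 6.1 The class $\mathcal G_d$

Let $R=\mathbb F_2[[t]]$. For $z\in R$, let $[z]_\ell\in\{0,1\}^\ell$ be its first $\ell$ coefficients.

A *test* is a pair $(a,u)$ with $a\in\mathbb F_2[t]^d$ and $u\in\Sigma^\star$. A vector $s\in R^d$ *passes* it if $[\langle a,s\rangle]_{|u|}=u$. Taking $a=0$ gives tests that always pass and tests that always fail. A *program* assigns a test to every string of length less than some $T$.

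There are countably many programs $P_1,P_2,\dots$, and we identify $P_n$ with the prompt $0^n1$. For $s\in R^d$, set $g_s(0^n1u)=1$ if $P_n(u)$ is defined and $s$ passes it. Set $g_s=0$ on all other strings, and let
$$\mathcal G_d=\{g_s:s\in R^d\}.$$

A program can *read* digits of $\langle a,s\rangle$. If the digits read so far form $u$, then the outcome of the test $(a,u1)$ is the next digit. Using constant tests, a program can also write any function of the tokens already produced. On the empty prompt, every $g_s$ writes $0^T$.

**Lemma 6.1.** $\mathrm{VC}(\mathcal G_d)=d$, and $\mathcal G_d$ has a stable sample compression scheme of size $d$.

*Proof.* We first show that among any $d+1$ tests $(a_i,u_i)$ passed by a common $s$, one is implied by the others.

Let $\ell=\max_i|u_i|$ and $v_i=t^{\ell-|u_i|}a_i$. A vector $s'$ passes test $i$ exactly when $\langle v_i,s'-s\rangle\equiv0\pmod{t^\ell}$. The $d+1$ vectors $v_i$ are linearly dependent over $\mathbb F_2(t)$. Hence $\sum_ic_iv_i=0$ for polynomials $c_i$ that are not all divisible by $t$. Some $c_i$ is then a unit of $R$, and the $i$th congruence follows from the others.

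It follows that on $d+1$ strings, the class cannot realize both the all-ones labeling and every labeling with a single zero. The tests $(\mathbf e_\nu,1)$, $\nu\in[d]$, have all $2^d$ outcome patterns, so the VC dimension is exactly $d$.

For compression, predict $1$ exactly on the strings whose tests are implied by the positive examples. This rule is consistent with every realizable sample. By repeatedly deleting an implied test, we find at most $d$ positive examples that imply all the others. Every subsample containing these examples gives the same predictor. ∎

### 6.2 Chains that hide the other answers

**Definition 6.2.** A *$(B,n,r)$-hiding family* at length $T$ is a set $X$ of nonempty prompts, divided into $B$ blocks of size $n$, together with a distribution $\mu_\theta$ on $\mathcal G_d$ for each $\theta\in\{0,1\}^X$. We require:

1. Every generator in the support of $\mu_\theta$ has answer vector $\theta$ on $X$.
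2. Let $x\in X$, and let $K\subseteq X\setminus\{x\}$ contain at most $r$ prompts from the block of $x$. Then the joint law of the chains on $K$ under $\mu_\theta$ is unchanged when $\theta_x$ is flipped.

For every $T$ there is a *trivial* $(1,d,d)$-hiding family. Its $\nu$th prompt writes $0^{T-1}$ and then applies the test $(\mathbf e_\nu,1)$, and $\mu_\theta$ is concentrated on $s=\theta$. The following lemma is the main construction.

**Lemma 6.3.** Let $0\le r<q$, $Bq\le d$ and $T\ge2$. Suppose that
$$T-1\ge4q^2\lceil\log(qT)\rceil.\tag{2}$$
Then there is a $(B,n,r)$-hiding family at length $T$ with $n\ge(q-r)T/8$.

*Proof.* It suffices to build one block using $q$ coordinates of $s$. The $B$ blocks can then use disjoint sets of coordinates, drawn independently.

Put $L=T-1$, $\beta=\lceil\log(qT)\rceil$ and $n=\lfloor(q-r)L/4\rfloor$. By (2), $L\ge4$, and we have $n\ge q$, $n\ge(q-r)T/8$ and $n+1\le2^\beta$.

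*The evaluations.* Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_2[t]$ of degree less than $\beta$, and let $a_i=(1,\alpha_i,\dots,\alpha_i^{q-1})$. Let $M=(R/t^LR)^q$, whose elements we represent by vectors of polynomials of degree less than $L$. Define the $\mathbb F_2$-linear maps
$$E_i:M\to\mathbb F_2^L,\qquad E_i(s)=[\langle a_i,s\rangle]_L .$$
For $I\subseteq[n]$, let $U_I$ be the space of $\mathbb F_2$-linear functionals on $M$ spanned by the coordinates of the maps $E_i$, $i\in I$. With $\Delta=\binom q2\beta$, we claim that
$$\min\{|I|,q\}\,L-\Delta\ \le\ \dim U_I\ \le\ |I|\,L.\tag{3}$$

The upper bound is immediate. If $|I|=q$, the vectors $a_i$, $i\in I$, form a Vandermonde matrix. Its determinant is a product of $\binom q2$ nonzero polynomials of degree less than $\beta$, so it has $t$-adic valuation at most $\Delta$. The Smith normal form of the matrix over $R$ is therefore $\mathrm{diag}(t^{v_1},\dots,t^{v_q})$ with $\sum_l v_l\le\Delta$. Its kernel on $M$ has $\mathbb F_2$-dimension at most $\Delta$, which gives (3) for $|I|=q$.

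For larger $I$, pass to a subset of size $q$. For smaller $I$, extend it to size $q$ and note that each added index contributes at most $L$ dimensions.

*The answers.* Choose $\lambda_1,\dots,\lambda_n\in\mathbb F_2^L$ independently and uniformly, and let $\phi_i(s)=\lambda_i\cdot E_i(s)$. We show that with positive probability,
$$\text{for all }K\subseteq[n]\text{ with }|K|\le r,\quad(\phi_i)_{i\notin K}\text{ are linearly independent modulo }U_K.\tag{4}$$

Fix such a $K$ and a nonempty $J\subseteq[n]\setminus K$. The functional $\sum_{i\in J}\phi_i$ is uniform in $U_J$. By (3),
$$\Pr\Big[\sum_{i\in J}\phi_i\in U_K\Big]=2^{\dim U_K-\dim U_{J\cup K}}\le2^{\Delta-\min\{|J|,\,q-r\}L}.$$
There are at most $(n+1)^r\le2^{\beta r}$ choices of $K$. For $l<q-r$, there are at most $n^l\le2^{lL/4}$ sets $J$ of size $l$. There are at most $2^n\le2^{(q-r)L/4}$ remaining sets $J$. Since $\Delta+\beta r\le q^2\beta\le L/4$, the probability that (4) fails is at most
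$$2^{L/4}\sum_{l\ge1}2^{-3lL/4}\le2^{1-L/2}<1.$$
Fix vectors $\lambda_i$ satisfying (4).

*The family.* The $i$th prompt reads $L$ digits of $\langle a_i,s\rangle$ and then writes their inner product with $\lambda_i$. Its chain is $E_i(s)$ followed by the answer $\phi_i(s)$. By (4) with $K=\emptyset$, every answer vector $\theta$ occurs. Let $\mu_\theta$ be the law of $g_s$ when $s$ is uniform among the elements of $M$ with answers $\theta$.

Let $|K|\le r$, and first let $s$ be uniform in $M$. By (4), the vector $(\phi_i(s))_{i\notin K}$ is independent of $(E_i(s))_{i\in K}$. The latter determines the chains and answers on $K$. Hence conditioning on all the answers gives the same law for these chains as conditioning only on the answers in $K$. This proves the hiding property. ∎

### 6.3 Proofs of the lower bounds

**Lemma 6.4.** If a $(B,n,r)$-hiding family exists at length $T$, then for $\epsilon\le1/8$,
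$$m^{\mathrm{rand}}_{\mathcal G_d,T,k}(\epsilon,1/4)>\frac{B\min\{n,N_{r+1}\}}{128\,\epsilon}.$$

*Proof.* Suppose that the sample size $m$ is at most the right-hand side. Use the distribution $\mathcal D_X$ and uniform $w$. Draw $\theta$ uniformly, and then draw the $k$ experts independently from $\mu_\theta$.

Call $x\in X$ *hidden* if it is absent from the sample and no expert writes more than $r$ examples from its block. This event depends only on the sampled prompts and authors, which are independent of $\theta$ and of the panel.

Fix prompts and authors for which $x$ is hidden. Given $\theta$, the chains of different experts are independent, and the law of each expert's chains does not depend on $\theta_x$. Thus, conditioned on $x$ being hidden, $\theta_x$ is uniform and independent of the signed sample.

A union bound gives
$$\Pr[x\text{ is not hidden}]\le\frac{8\epsilon m}{Bn}+k\binom m{r+1}\Big(\frac{8\epsilon}{kB}\Big)^{r+1}\le\frac{8\epsilon m}{Bn}+\Big(\frac{8e\,\epsilon m}{BN_{r+1}}\Big)^{r+1}\le\frac{1+e}{16}<\frac14 .$$
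Lemma 5.2 completes the proof. ∎

*Proof of Theorem 2.1(1).* By Lemma 6.4, it suffices to find a hiding family with $B\min\{n,N_{r+1}\}=\Omega(\Phi)$. Put $q_0=2\lceil\log T\rceil$. There is a universal $T_0\ge2$ such that (2) holds whenever $T\ge T_0$ and $q\le q_0$.

*Case 1: $T<T_0$.* The trivial family gives $\min\{d,N_{d+1}\}=d\ge\Phi/T_0$.

*Case 2: $T\ge T_0$ and $d\le q_0$.* Let $r\in\{0,\dots,d\}$ be the largest index with $N_r<\Phi/2$. Since $N_0=0$ and $N_d\ge\Phi$, this index exists and is less than $d$. Maximality gives $N_{r+1}\ge\Phi/2$, and the definition of $\Phi$ gives $(d-r)T\ge\Phi-N_r>\Phi/2$. Lemma 6.3 with $B=1$ and $q=d$ yields $\min\{n,N_{r+1}\}\ge\Phi/16$.

*Case 3: $T\ge T_0$ and $d>q_0$.* Apply Lemma 6.3 with $q=q_0$, $r=q_0/2$ and $B=\lfloor d/q_0\rfloor\ge d/(2q_0)$. Then $n\ge q_0T/16$. Since $T^{1/(r+1)}\le2$,
$$N_{r+1}\ge\frac{q_0}2\min\{k,T\}^{1-1/(r+1)}\ge\frac{q_0}4\min\{k,T\}.$$
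Hence $B\min\{n,N_{r+1}\}\ge d\min\{k,T\}/32\ge\Phi/32$. ∎

*Proof of Theorem 2.2(1) and (3).* For part 1, apply Lemma 6.3 with $B=1$ and $q=d$. Draw $\theta$ uniformly and draw the experts independently from $\mu_\theta$. No expert writes more than $r$ examples, so every unsampled prompt is hidden. If $m\le(d-r)T/(256\epsilon)$, a given prompt is sampled with probability at most $8\epsilon m/n\le1/4$. Lemma 5.2 applies.

For part 3, use the $(1,n,d-1)$-hiding family in the same way. Suppose there are $m'\le(8\epsilon)^{-d}/8$ batches of size $d$. A given prompt fails to be hidden with probability at most $8\epsilon dm'/n+m'(8\epsilon)^d$. This is at most $1/4$ for large $T$, since $n\ge T/8$. ∎

## 7 Upper Bounds for Randomly Assigned Experts

Fix $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$, and let $A$ be as in Lemma 5.4. The error of a chain predictor means the error of its last token.

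### 7.1 Self-training from $d$ chains

*Self-training* takes a sequence of $n\ge d$ prompts, with labels in $\Sigma^T$ for the first $d$. It labels each later prompt by applying $A$ to the labeled prompts before it. Its output is $A$ applied to all $n$ labeled prompts.

Call a sequence $z_1,\dots,z_n$ *$f$-safe* if
$$A\big(\{z_1,\dots,z_{l-1}\}^f\big)(z_l)=f^{\mathsf{CoT},T}(z_l)\qquad\text{for all }d<l\le n.$$
If the sequence is $f$-safe and the first $d$ labels are the chains of $f$, then self-training outputs $A(\{z_1,\dots,z_n\}^f)$.

**Lemma 7.1.** For every $f\in\mathcal F$, a uniformly random ordering of any $n\ge d$ prompts is $f$-safe with probability at least $1/\binom nd$.

*Proof.* Fill the positions from last to first. When $l>d$ prompts remain, Lemma 5.4 provides at least $l-d$ valid choices for position $l$. The first $d$ positions can be filled in any order. So at least $(n-d)!\,d!$ of the $n!$ orderings are safe. ∎

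*Proof of Theorem 2.2(2).* Let $n=d\lceil8/\epsilon\rceil$. Take $n/d$ consecutive batches and self-train on their prompts, using only the chains of the first batch. Let $f$ be the author of that batch, and let $Z$ be the multiset of the $n$ prompts.

By Lemma 5.4 and Markov's inequality, $A(Z^f)$ has error at most $\epsilon/4$ with probability at least $1/2$. Given $Z$, the order of the prompts is uniform. By Lemma 7.1, the output therefore has error at most $\epsilon/4$ with probability at least $1/(2\binom nd)$.

Repeat this on $\lceil2\binom nd\ln(2/\delta)\rceil$ disjoint groups of batches and apply Lemma 5.1. The bound follows from $\binom nd\le(9e/\epsilon)^d$. ∎

### 7.2 Finding the seeds in an unsigned sample

Fix $1\le r\le d$ and $\eta\in(0,1)$, and set
$$m=\Big\lceil\frac{8d}\eta\,k^{1-1/r}\Big\rceil,\qquad p=\frac{8d}{\eta m},\qquad\tau=\frac1{4\binom mr\binom md}.$$
A *trial* on a sample of size $m$ consists of the following steps.

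1. Form $S\subseteq[m]$ by keeping each index independently with probability $p$. Let $\pi$ be a uniformly random ordering of $S$. If $|S|<d$, output a constant predictor.
2. Give the first $r$ prompts of $\pi$ their observed chains. Give the next $d-r$ prompts independent uniform strings in $\Sigma^T$.
3. Self-train along $\pi$.

**Lemma 7.2.** Under random assignment, with probability at least $1/20$ the sample has the following property: a trial on it outputs a predictor of error at most $\eta$ with probability at least $\tau\,2^{-(d-r)T}$.

*Proof.* We expose the prompts first and the authors afterwards.

*Step 1: the prompts.* Call $S\subseteq[m]$ *$j$-accurate* if $|S|\ge d$ and $A(\{x_i:i\in S\}^{f_j})$ has error at most $\eta$. This notion does not involve the actual authors. By Lemma 5.4 and Markov's inequality,
$$\Pr_{x_1,\dots,x_m,\,S}[S\text{ is not }j\text{-accurate}]\le\mathbb E\,\frac d{\eta(|S|+1)}\le\frac d{\eta pm}=\frac18 .$$
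The first inequality also covers $|S|<d$, since the ratio is then at least one.

Call $j$ *typical* if, given the prompts, $S$ is $j$-accurate with probability at least $1/2$. Each $j$ is atypical with probability at most $1/4$.

Let $\rho_j=\min\{1,w_j/p\}$. We have $\sum_j\rho_j^r\ge1$. This is clear if some $\rho_j$ equals one. Otherwise it follows from $\sum_jw_j^r\ge k^{1-r}$ and $p^{-r}\ge k^{r-1}$. Apply Markov's inequality to the part of this sum contributed by atypical experts. With probability at least $1/2$ over the prompts,
$$\sum_{j\text{ typical}}\rho_j^r\ge\frac12 .\tag{5}$$
Fix prompts satisfying (5).

*Step 2: good seeds.* Call $\pi$ *$j$-successful* if $S$ is $j$-accurate and the corresponding sequence of prompts is $f_j$-safe. Call an $r$-set $K\subseteq[m]$ *$j$-good* if
$$\Pr_{S,\pi}\big[\pi\text{ is }j\text{-successful and its first }r\text{ entries form }K\big]\ge\tau .$$

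Let $\mathcal E$ be the event that $S$ is $j$-accurate but contains no $j$-good set. For each $S$ in $\mathcal E$, Lemma 7.1 shows that $\pi$ is $j$-successful with conditional probability at least $1/\binom md$. Its first $r$ entries necessarily form a set that is not $j$-good. Summing over such sets gives
$$\Pr[\mathcal E]\Big/\binom md\le\binom mr\tau,$$
so $\Pr[\mathcal E]\le1/4$. Thus, for typical $j$, the set $S$ contains a $j$-good set with probability at least $1/4$.

*Step 3: the authors.* The set $I_j=\{i:j_i=j\}$ contains each index independently with probability $w_j\ge p\rho_j$. It therefore stochastically dominates the set obtained from $S$ by keeping each element independently with probability $\rho_j$. Any fixed $r$-subset of $S$ survives this thinning with probability $\rho_j^r$. So for typical $j$, the set $I_j$ contains a $j$-good set with probability at least $\rho_j^r/4$.

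By Lemma 5.3 and (5), the probability that no $I_j$ contains a $j$-good set is at most $e^{-1/8}$. Overall, some $I_j$ contains a $j$-good set $K$ with probability at least $\frac12(1-e^{-1/8})>\frac1{20}$.

Fix such a sample. With probability at least $\tau$, a trial is $j$-successful and starts with $K$, so its first $r$ labels are chains of $f_j$. Independently, its $d-r$ guesses equal the chains of $f_j$ with probability $2^{-(d-r)T}$. When both events occur, the output has error at most $\eta$. ∎

### 7.3 Proof of Theorem 2.1(2)

Let $r$ attain the minimum defining $\Phi$. If $r<d/2$, then $\Phi\ge dT/2$ and (1) suffices. Assume therefore that $r\ge d/2$, so that $dk^{1-1/r}\le2N_r\le2\Phi$.

Set $\eta=\epsilon/4$. Draw $\lceil32\ln(2/\delta)\rceil$ independent samples of size $m$, and run $\lceil2^{(d-r)T}/\tau\rceil$ trials on each. Let $H$ be the list of all outputs. This stage uses $O(\Phi\log(2/\delta)/\epsilon)$ examples.

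By Lemma 7.2, each sample contributes a predictor of error at most $\epsilon/4$ with probability at least $(1-1/e)/20>1/32$. So $H$ contains such a predictor with probability at least $1-\delta/2$.

Both binomial coefficients in $\tau$ are at most $(em/d)^d$, and $m/d=O(k^{1-1/r}/\epsilon)$. Hence
$$\log|H|=O\Big((d-r)T+d\log\frac{2k^{1-1/r}}\epsilon+\log\frac2\delta\Big)=O\Big(\Phi+d\log\frac1\epsilon+\log\frac2\delta\Big).$$
Every example reveals $h_\star(x)$, whoever wrote it, so Lemma 5.1 completes the proof. ∎

## 8 Prompt-Dependent Experts

### 8.1 Theorem 2.3: lower bound proof

We construct a set $X$ of $\Omega(d\min\{T,k\log2T\})$ prompts and an instance for each $\theta\in\{0,1\}^X$. In these instances, the signed example at $x$ is a function of $x$ and $\theta_x$ alone, and the empty prompt always goes to the first expert. For uniform $\theta$, the answer at an unsampled prompt is then independent of the sample. Lemma 5.2 shows that more than $|X|/(32\epsilon)$ examples are needed.

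For $T<16$, use the trivial family of Section 6.2 with all experts equal. For $T\ge16$, set
$$\ell=\lfloor\log T\rfloor,\qquad\kappa=\min\big\{\lfloor k/2\rfloor,\ \lfloor T/(4\ell)\rfloor\big\}\ge1 .$$
Index $X$ by triples $(\nu,j,i)\in[d]\times[\kappa]\times[\ell]$. Then $|X|\ge d\min\{k\ell/3,\,T/8\}$. Write $\theta_{\nu,j}$ for the $\ell$-bit row with indices $(\nu,j)$, and $\theta_\nu$ for the concatenation of the $\kappa$ rows with first index $\nu$.

*The experts.* Index the experts by $(j,b)\in[\kappa]\times\{0,1\}$, adding unused copies if $2\kappa<k$. Give them distinct names of length $\lceil\log2\kappa\rceil$. Expert $(j,b)$ is $g_s$, where the coefficients of $s_\nu$ are
$$\mathrm{name}(j,b)\circ\theta_{\nu,j}\circ\theta_\nu\circ000\cdots .$$

*The prompts.* The program $(\nu,j,i)$ first reads the name $(j',b)$ from $s_\nu$. It then proceeds as follows.

- If $j'\ne j$, it reads the next $(\kappa+1)\ell$ digits. These contain $\theta_{\nu,j,i}$, which is its answer.
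- If $j'=j$, it runs the test $(\mathbf e_\nu,\ \mathrm{name}(j,b)\circ v)$ for each of the $2^{\ell-1}$ strings $v\in\{0,1\}^\ell$ with $v_i\ne b$. It answers $b$ if all these tests fail, and $1-b$ otherwise.

In both cases it pads with zeros and writes the answer at step $T$. There is room for this, since the name takes at most $2\kappa\le T/8$ steps and either branch takes at most $T/2$. Every expert answers $\theta_{\nu,j,i}$, so the experts form a panel.

*The assignment.* Give the prompt $(\nu,j,i)$ to the expert $(j,b)$ with $b=\theta_{\nu,j,i}$. All the elimination tests fail, so the chain is $\mathrm{name}(j,b)\circ0\cdots0\circ b$. Both the author and the chain are determined by the prompt and its answer, as required. ∎

### 8.2 Theorem 2.3: upper bound proof

In view of (1), it suffices to assume $k\le T$ and prove the bound with $k\log(2T/\epsilon)$. Let $\eta=\epsilon/16$.

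Take $n$ examples and $n-1$ further training prompts. Insert the test prompt at a uniformly random position among the latter, giving a sequence of $2n$ prompts. Say that a tuple $(g_1,\dots,g_k)\in\mathcal F^k$ *matches* an example if some $g_j$ produces its chain.

Using a fixed rule that sees only the $2n$ prompts and the first $n$ chains, choose a tuple that matches the first $n$ examples and whose members agree on the answers at all $2n$ prompts. Almost surely the true panel qualifies; if no tuple does, predict $0$. Otherwise predict the common answer at the test prompt. This prediction is correct whenever the test example, with its assigned chain, is matched.

We count patterns as in [JVB+25]. Whether a generator produces the chain $y$ on $x$ depends only on its values at the $T$ strings $xy_1\cdots y_{l-1}$, $l\in[T]$. By the Sauer–Shelah–Perles lemma, tuples induce at most $(2enT/d)^{dk}$ match patterns on the $2n$ examples.

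These examples are exchangeable. For a fixed pattern with more than $\eta n$ unmatched examples, a random permutation places all of them in the second half with probability at most $2^{-\eta n}$. Since the test position is uniform and independent of the resulting sequence, the expected error is at most
$$\eta+(2enT/d)^{dk}\,2^{-\eta n}.$$
This is at most $2\eta$ for some $n=O(dk\log(2kT/\eta)/\eta)=O(dk\log(2T/\epsilon)/\epsilon)$.

By Markov's inequality, the error is at most $\epsilon/4$ with probability at least $1/2$. Repeat $\lceil\log(2/\delta)\rceil$ times independently and apply Lemma 5.1. ∎
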